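# Optimal training-conditional coverage under arbitrary covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, the sharpest training-conditional bound for the weighted conformal quantile assumes a bounded likelihood ratio. It also contains a coupling term, which allows for large scores to occur where the ratio is large. Pournaderi (2026a) asked whether any procedure can avoid this term. We show that it can be avoided, although not by a constant threshold. We give two rules with ratio-dependent thresholds, one deterministic and one free of tuning parameters, whose miscoverage is dominated by an explicit weighted sum of uniform spacings. This extends the Beta law of split conformal prediction and yields a finite-sample exponential bound for every absolutely continuous shift. The exponent is optimal among consistent rules for every shift, level and deviation. In particular, the bound is smaller than the earlier one at every sample size. When the chi-squared divergence is finite, the deterministic rule can be calibrated to be PAC in finite samples with the smallest possible asymptotic over-coverage.

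## 1 Introduction

A conformal prediction set is usually computed from one calibration sample $D$ of size $m$ and then kept in service. Its error rate in service is the training-conditional miscoverage
$$P_e=\mathbb P\big(Y_{\rm test}\notin\widehat C(X_{\rm test})\mid D\big).$$
The set is $(\alpha,\delta)$-PAC if $\mathbb P(P_e>\alpha)\le\delta$. For exchangeable data and continuous scores, $P_e$ has a Beta law that does not depend on the score distribution (Vovk, 2012).

Suppose now that the covariate law changes from $P_X$ to $Q_X$ at test time, with likelihood ratio $v$. The usual remedy is a $v$-weighted quantile of the calibration scores (Tibshirani et al., 2019). For $v\le B$ and $\alpha\le1/2$, Theorem 1 of Pournaderi (2026a) shows that this quantile satisfies
$$\mathbb P(P_e>\alpha+\gamma)\le\exp\Big(-\frac{m\gamma^2}{2\sigma_\alpha^2+\{2(1-2\alpha)\rho_\alpha+\frac23\alpha B\}\gamma+\frac23\gamma^2}\Big),\tag{1}$$
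where
$$\sigma_\alpha^2=\alpha^2K^2+(1-2\alpha)\Lambda(\alpha).$$
Here $K^2=1+\chi^2(Q\|P)$, $\Lambda(a)$ is the integral of $v$ over its upper $a$-tail under $Q$, and $\rho_\alpha$ is its $(1-\alpha)$-quantile under $Q$. The same theorem contains a Hoeffding and a Bernstein bound in terms of $B$.

The lower bound in that paper has the scale $\alpha(1-\alpha)K^2$, which can be smaller than $\sigma_\alpha^2$ by a factor of order $1/\alpha$. The paper proves that the weighted quantile does pay the coupling term $\Lambda(\alpha)$, and leaves open whether every procedure must.

We construct rules that use the same inputs as the weighted quantile and satisfy, with no bound on $v$,
$$\mathbb P(P_e\ge\alpha+\gamma)\le\exp\Big(-\frac{(m+1)\gamma^2}{2\alpha(1-\alpha)K^2+\frac43(1-2\alpha)\Lambda(\gamma)}\Big).\tag{2}$$
The supremum has disappeared, and $\Lambda(\alpha)$ has become $\Lambda(\gamma)$, which vanishes with $\gamma$. Inequality (2) is a relaxation of a bound whose exponent is exactly optimal.

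**A running example.** We borrow the rare-subgroup shift of Pournaderi (2026a): $Q_X=0.99P_X+0.01P_X(\cdot\mid A)$, with $P_X(A)=0.0005$ and $\alpha=0.05$. The variance proxy is $0.24$ in (1) and $0.057$ in (2). At $m=20000$ and confidence $95\%$, the certified deviations are $0.0086$ and $0.0064$.

**Existing PAC constructions.** Park et al. (2022) use rejection sampling, which retains about $m/B$ points. Almeida et al. (2025) test importance-weighted losses, and Wang and Goel (2026) clip the ratio. Pournaderi (2026a) inflates the level of the weighted quantile. Our rules do not weight the scores. They use the ratio only to decide which calibration points a test point is compared with.

**Contributions.**

- **A comparison theorem and tail bounds (Section 3).** For every shift, $P_e$ is dominated by a variable whose law does not involve the scores. This gives $\mathbb P(P_e\ge\alpha+\gamma)\le e^{-(m+1)J(\gamma)}$ with an explicit $J(\gamma)>0$, together with (2) and a sub-Gaussian bound on over-coverage.
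- **Matching lower bounds (Section 4).** No consistent rule has a worst-case exponent above $J(\gamma)$. At fixed $\delta$, the optimal median over-coverage is asymptotically $z_{1-\delta}\sqrt{\alpha(1-\alpha)K^2/m}$, where $z_{1-\delta}$ is the normal quantile. We attain it with finite-sample validity.
- **A separation (Section 4).** Every constant threshold pays the coupling term, up to a universal constant.

**Related work.** Training-conditional bounds for weighted conformal prediction begin with Pournaderi and Xiang (2024). Isaev et al. (2026) obtain bounds at the scale $K$ for bounded ratios, without the factor $\alpha(1-\alpha)$. Pournaderi (2026b) reduces $K$ by compressing the covariates, at the price of a bias. Pournaderi (2026c) proves Gaussian limits for $K<\infty$ and constructs an efficient control-variate threshold. That threshold is constant in $x$, so Proposition 9 below applies to it. Ramos et al. (2026) study how the Beta law is deformed when exchangeability fails.

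Our constructions combine known devices. The sliced rule is a form of the random localization of Hore and Barber (2025), with the auxiliary variable of slice sampling (Neal, 2003). The blocked rule uses statistically equivalent blocks (Tukey, 1947). Conformal methods based on propensity bins or on groups appear in Lee et al. (2024) and Bhattacharyya and Barber (2024).

In the proofs, the reduction of quantile events to i.i.d. sums follows Pournaderi (2026a). The extremality of comonotone couplings is classical (Meilijson and Nádas, 1979; Tchen, 1980), and Cheng et al. (2026) use it for a different conformal problem. The lower bounds use the standard arguments of Bahadur (1960) and Le Cam. The construction in Proposition 9 resembles those used in off-policy evaluation (Wang et al., 2017).

## 2 Setting

The score function $s$ is fixed. The calibration points $Z_i=(X_i,Y_i)$, $i\le m$, are i.i.d. from $P=P_X\times P_{Y|X}$, and the test point is drawn from $Q=Q_X\times P_{Y|X}$. We assume only that $Q_X\ll P_X$. Write $v=dQ_X/dP_X$, $v_i=v(X_i)$, $S_i=s(Z_i)$ and $n=m+1$.

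A *rule* returns the set $\{y:s(x,y)\le\widehat\tau\}$ for a measurable threshold $\widehat\tau=\widehat\tau(x,\xi;D)\in[-\infty,\infty]$. Here $\xi\sim{\rm Unif}(0,1)$ is drawn afresh for each test point, and $P_e$ averages over it. Randomization performed once, at calibration, is counted as part of $D$. A threshold is *constant* if it depends on $D$ only.

Fix $\alpha\in(0,1)$. Both of the following rules need $v$ only up to a multiplicative constant.

**The sliced rule.** For $t\ge0$, let $N_t=\#\{i:v_i>t\}$. Let $\widehat\tau_t$ be the $\lfloor\alpha(N_t+1)\rfloor$-th largest score among these $N_t$ points, or $+\infty$ if that index is zero. At $x$, use the threshold $\widehat\tau_T$ with $T=\xi v(x)$.

**The blocked rule.** Order the covariates by decreasing $v$. Break ties by a fixed real feature whose law under $P_X$ has no atoms. If there is no such feature, append an independent uniform coordinate to $X$; apart from this case the rule is deterministic.

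Choose an integer $k\ge\alpha/(1-\alpha)$ and put $r_*=\lfloor\alpha n/k\rfloor$. If $r_*\le1$, use the threshold $+\infty$. Otherwise set
$$j_r=\lceil rk/\alpha\rceil\quad(1\le r<r_*),\qquad j_{r_*}=n.$$
For $1\le r<r_*$, block $r$ consists of all $x$ that lie strictly between the $j_r$-th and the $j_{r+1}$-th calibration covariates. The last block extends to the end of the order. Each block contains $j_{r+1}-j_r-1\ge k$ calibration points, and its threshold is the $k$-th largest of their scores. Outside the blocks the threshold is $+\infty$.

## 3 Training-conditional bounds without the coupling term

**Why the coupling disappears.** Writing $v=\int_0^\infty\mathbf 1\{v>t\}\,dt$ shows that the sliced rule has
$$P_e=\int_0^\infty P(v>t,\ S>\widehat\tau_t\mid D)\,dt.\tag{3}$$
Each integrand comes from ordinary split conformal prediction on $\{v>t\}$, so for continuous scores its law is distribution-free. The score distribution affects only the dependence between slices, and a comonotone rearrangement controls that dependence. In the blocked rule, different blocks are conditionally independent. Both arguments lead to the same kind of comparison variable.

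**The functionals.** Let $p(t)=P(v>t)$, and let $w(u)=\inf\{t\ge0:p(t)\le u\}$ be the nonincreasing rearrangement of $v$. Thus $w(u)>t$ if and only if $u<p(t)$. Put
$$K^2=\mathbb E_Pv^2,\qquad R(u)=\int_0^{\min(u,1)}w,$$
$$\Lambda(a)=\sup\{\mathbb E_Q[vh]:0\le h\le1,\ \mathbb E_Qh\le a\}.$$
For $h\in[0,1]$, let
$$G(h)=\Big(\frac h\alpha\Big)^{\alpha}\Big(\frac{1-h}{1-\alpha}\Big)^{1-\alpha}=e^{-{\rm kl}(\alpha,h)},$$
where ${\rm kl}$ is the Bernoulli relative entropy. The exponent in our bound is
$$J(\gamma)=-\log\sup\big\{\mathbb E_P\,G(h(X)):\ 0\le h\le1,\ \mathbb E_Qh\ge\alpha+\gamma\big\}.\tag{4}$$
It depends only on $\alpha$, $\gamma$ and the law of $v$. Computing it requires solving one monotone scalar equation (Appendix A).

**Theorem 1.** *Let $Q\ll P$, $m\ge1$, $\alpha\in(0,1)$ and $0<\gamma<1-\alpha$. For every score distribution, the sliced and blocked rules satisfy $\mathbb EP_e\le\alpha$ and*
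$$\mathbb P(P_e\ge\alpha+\gamma)\le e^{-(m+1)J(\gamma)}.\tag{5}$$
*The exponent $J(\gamma)$ is positive. If $v\in L^q(P)$ for some $q\in(1,2]$, then*
$$J(\gamma)\ge\big(\gamma/\|v\|_{L^q(P)}\big)^{q/(q-1)};\tag{6}$$
*in particular $J(\gamma)\ge\gamma^2/K^2$. If $K<\infty$ and $\alpha\le1/2$, then*
$$J(\gamma)\ge\frac{\gamma^2}{2\alpha(1-\alpha)K^2+\frac43(1-2\alpha)\Lambda(\gamma)}.\tag{7}$$

The proof rests on the following comparison. Let $U_1<\dots<U_m$ be uniform order statistics, with $U_0=0$ and $U_n=1$. For a pattern $b\in\{0,1\}^n$, put $b(u)=b_j$ on $(U_{j-1},U_j]$ and
$$W_b=\int_0^1w(u)b(u)\,du=\sum_{j=1}^nb_j\{R(U_j)-R(U_{j-1})\}.$$
We say that $b$ has *lag at most $d$* if
$$0\le\alpha j-(b_1+\dots+b_j)\le d\qquad(1\le j\le n).$$

Three patterns are needed. The first is $b_j^\circ=\lfloor\alpha j\rfloor-\lfloor\alpha(j-1)\rfloor$. The patterns $b^+$ and $b^-$ have ones at the first $k$ and at the last $k$ indices, respectively, of each set $\{j_r+1,\dots,j_{r+1}\}$, and zeros elsewhere. Both vanish if $r_*\le1$.

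**Proposition 2 (comparison with uniform spacings).**

*(i) The pattern $b^\circ$ has lag at most $1$. The sliced rule satisfies $\mathbb E\varphi(P_e)\le\mathbb E\varphi(W_{b^\circ})$ for every continuous nondecreasing convex $\varphi$ on $[0,1]$. If $S$ has no atoms under $P$, then $\varphi$ need not be monotone.*

*(ii) The patterns $b^\pm$ have lag at most $3k$. For the blocked rule, $P_e$ is stochastically smaller than $W_{b^+}$. If $S$ has no atoms under $P$, it is also stochastically larger than $W_{b^-}$.*

For $v\equiv1$, the variable $W_{b^\circ}$ has exactly Vovk's Beta law, and $J(\gamma)={\rm kl}(\alpha,\alpha+\gamma)$. In general, (5) follows from a negative-moment inequality for $W_b$ (Lemma 10).

**Remark 3 (unbounded ratios).** The weighted quantile admits no bound like (5) for heavy-tailed ratios. Take uniform scores independent of the covariates. If $v_1\ge2m/\alpha$ and $\sum_{i\ge2}v_i\le2m$, then the weighted quantile is at most $S_1$. By Markov's inequality, its miscoverage exceeds $\alpha+\gamma$ with probability at least
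$$\tfrac12(1-\alpha-\gamma)\,P(v\ge2m/\alpha).$$
This fails to decay exponentially even for a Gaussian mean shift.

**Corollary 4 (PAC calibration and over-coverage).** *Let $K<\infty$, $\alpha\le1/2$ and $\delta\in(0,1)$.*

*(i) Put $L=\log(1/\delta)$, $\gamma_0=K\sqrt{L/n}$ and*
$$\gamma_m=\min\Big\{\gamma_0,\ \sqrt{\tfrac Ln\big\{2\alpha(1-\alpha)K^2+\tfrac43\Lambda(\gamma_0)\big\}}\Big\}.$$
*If $\gamma_m<\alpha$, either rule run at level $\alpha-\gamma_m$ is $(\alpha,\delta)$-PAC.*

*(ii) Suppose $S$ has no atoms under $P$. Let $d=1$ for the sliced rule and $d=3k$ for the blocked rule, and put $\varepsilon_m=\alpha R(d/(\alpha n))$. At level $\alpha$, for every $\gamma>0$,*
$$\mathbb P(P_e\le\alpha-\varepsilon_m-\gamma)\le\exp\Big(-\frac{n\gamma^2}{2\alpha(1-\alpha)K^2}\Big).\tag{8}$$

By Cauchy–Schwarz, $R(u)^2\le u\int_0^uw^2=o(u)$. Hence $\varepsilon_m=o(m^{-1/2})$ for fixed $d$. If $v\le B$, then $\varepsilon_m\le Bd/n$.

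When the law of $v$ is known, stochastic domination lets us dispense with concentration inequalities.

> **Procedure 1 (PAC-calibrated blocks).** *Inputs:* the calibration data, $\alpha\le1/2$, $\delta$, $k$, and the law of $v$ under $P$.
>
> 1. Find the largest multiple $\alpha'$ of $1/n$ in $(0,\alpha]$ whose pattern $b^+$ satisfies $\mathbb P(W_{b^+}>\alpha)\le\delta$. This step uses no data.
> 2. Run the blocked rule at level $\alpha'$. If no level qualifies, return the whole response space.

**Proposition 5 (exact calibration).** *Procedure 1 is $(\alpha,\delta)$-PAC for every $m$. Suppose also that $K<\infty$, $\delta<1/2$, $S$ has no atoms under $P$, and $k=k_m$ satisfies $\sqrt m\,R(k_m/m)\to0$. Then, with $\varsigma^2=\alpha(1-\alpha)K^2$,*
$$\sqrt m\,(\alpha-P_e)/\varsigma\ \Rightarrow\ N(z_{1-\delta},1).$$

Because $R(u)=o(\sqrt u)$, the condition on $k_m$ holds for some sequence $k_m\to\infty$. For bounded ratios it says $k_m=o(\sqrt m)$.

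## 4 Lower bounds and sharpness

In this section the shift is fixed and the conditional law of the score varies. For $s(x,y)=y$, this is the conditional law of the response.

A lower bound has to exclude rules that ignore the scores. Returning the empty set when $\xi<\alpha$, and the whole space otherwise, gives $P_e\equiv\alpha$. We exclude such rules by asking for the right limit in the simplest case.

Call a sequence of rules *consistent* if $\widehat\tau(X_{\rm test},\xi;D)\to1-\alpha$ in probability, for $X_{\rm test}\sim Q_X$, whenever the calibration points are i.i.d. and:

- the scores are uniform on $(0,1)$ and independent of the covariates;
- the covariate law has a density with respect to $P_X$ that is bounded away from $0$ and $\infty$.

Under each such covariate law, $v$ is still proportional to the likelihood ratio of a shift. A rule that is given only $v$ up to a constant therefore cannot exclude these laws.

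The weighted quantile and the sliced rule are consistent by the law of large numbers. The blocked rule is consistent if $k\to\infty$ and $k/m\to0$. Indeed, every block but the last then holds $k/\alpha+O(1)$ uniform scores, and these blocks cover a set whose $Q$-probability tends to one.

**Theorem 6 (the exponent is optimal).** *Let $Q\ll P$, $\alpha\in(0,1)$, $0<\gamma<1-\alpha$ and $\epsilon>0$. There is a conditional score law with bounded density under which every consistent sequence of rules satisfies*
$$\liminf_{m\to\infty}\frac1m\log\mathbb P(P_e>\alpha+\gamma)\ge-J(\gamma)-\epsilon.$$

Thus a single rule attains the optimal exponent for all $\gamma$ at once, with prefactor one at every sample size.

**Corollary 7.** *For every bounded ratio, every $m\ge1$ and every $\gamma\in(0,1-\alpha)$, the right side of (5) is strictly smaller than each of the three tail bounds in Theorem 1 of Pournaderi (2026a), on the range of $\alpha$ where that bound is stated.*

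Indeed, each of those bounds has the form $e^{-mc}$, with $c$ independent of $m$ and of the score law. Theorem 6, applied to the weighted quantile, gives $c\le J(\gamma)$.

The next result concerns a fixed confidence level. It also covers rules that know $P_X$.

**Theorem 8 (the root-$m$ constant is optimal).** *Let $K<\infty$, $\varsigma^2=\alpha(1-\alpha)K^2$, and let $P_0=P_X\times{\rm Unif}(0,1)$ be a law of $(X,S)$. Consider rules that are $(\alpha,\delta)$-PAC for every conditional score law, and for which $\widehat\tau(X_{\rm test},\xi;D)\to1-\alpha$ in probability when $D$ is drawn from $P_0$. Then, for every $z\ge0$,*
$$\limsup_{m\to\infty}\mathbb P_{P_0}\big(P_e\ge\alpha-z\varsigma/\sqrt m\big)\le\Phi(z-z_{1-\delta}).$$

By Proposition 5, Procedure 1 attains equality for every $z$, and it has the same limit under every atomless score law.

**Proposition 9 (constant thresholds pay the coupling term).** *Let $v\le B$, $\alpha\le1/2$ and $0<\gamma\le\Lambda(2\alpha)/(2B)$. There are two conditional score laws with bounded densities, giving laws $P_+$ and $P_-$, such that for every $m$ and every constant threshold,*
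$$\mathbb P_{P_+}(P_e\ge\alpha+\gamma)+\mathbb P_{P_-}(P_e\le\alpha-\gamma)\ge\frac12\Big(1-\frac{4\gamma^2}{\Lambda(2\alpha)}\Big)^{2m}.$$

Since $\alpha K^2\le\Lambda(\alpha)$, we have $\sigma_\alpha^2\le\Lambda(2\alpha)$. For $\delta\le1/8$ and small $\gamma$, a constant threshold therefore needs at least of order $\sigma_\alpha^2\log(1/\delta)/\gamma^2$ calibration points to guarantee $|P_e-\alpha|<\gamma$ with probability $1-\delta$.

By (7) and (8), the sliced rule needs at most $(2+o(1))\alpha(1-\alpha)K^2\log(2/\delta)/\gamma^2$ points as $\gamma\to0$, for atomless scores. The gain is a factor of order $1/\alpha$ when most of $K^2$ comes from a subgroup of test probability below $\alpha$.

## 5 Set size and estimated inputs

**Limiting sets.** Given $T=t$, the test point has law $P(\cdot\mid v>t)$. Suppose each of these laws has a unique $(1-\alpha)$-quantile $q_t$ of the score, and $\mathbb E_Q|S|<\infty$. The sliced threshold then converges to $q_T$. Since $q_t$ minimizes the conditional mean of $\ell(S,\tau)=\tau+(S-\tau)_+/\alpha$,
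$$\mathbb E_Q\,\ell(S,q_T)\le\inf_\tau\mathbb E_Q\,\ell(S,\tau).$$
For absolute residuals, $2\ell$ is the usual interval score. By this criterion the limiting sliced set is at least as good as the limit of the weighted quantile. The two limits coincide when $S$ is independent of $v$.

**Uninformative sets.** Suppose $\alpha n\ge2k$, taking $k=1$ for the sliced rule. Up to a null set, the threshold is infinite only if the test covariate precedes the $j$-th calibration covariate, where $j=\lceil k/\alpha\rceil$. By concavity, this has probability at most $\mathbb ER(U_j)\le R(j/n)$.

This cost vanishes as $k/m\to0$, but it matters at finite $m$. In the running example with $m=20000$, the subgroup has ten calibration points on average. Most of it, about $1\%$ of the test population, then typically receives the whole response space.

**Estimated ratios.** Let $\widehat v\ge0$ be independent of $D$, with $0<\mathbb E_P\widehat v<\infty$, and let $d\widehat Q\propto\widehat v\,dP$. Section 3 applies to the rules built from $\widehat v$, with $\widehat Q$ in place of $Q$. Their miscoverage under $Q$ differs from that under $\widehat Q$ by at most ${\rm TV}(Q,\widehat Q)$. The estimate need not be bounded.

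## 6 Discussion

**What the results give.** Once the threshold may depend on the ratio, the effective calibration size is $m/K^2$ to first order, however the scores and the ratio are coupled. For larger deviations, and for shifts with $K=\infty$, the price of the shift is exactly $J$.

**Which rule to use.** The sliced rule has no tuning parameter and computes most thresholds from a large part of the sample, but it randomizes at test time. The blocked rule is deterministic and can be calibrated exactly, but each threshold rests on only about $k/\alpha$ scores. Our comparisons, like (1), concern the worst case over score laws. The weighted quantile can have less variable coverage when large scores occur where the ratio is small.

**Open questions.** We do not know whether the convex order in Proposition 2(i) can be replaced by a comparison that permits exact calibration of the sliced rule. We have also not determined the choice of $k$ that minimizes set size.

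## Appendix A. Proofs for Section 3

### Proof of Proposition 2

*Step 1 (ties).* Let $F$ be the distribution function of $S$ under $P$. Replace each score by $S'=F(S-)+\zeta\{F(S)-F(S-)\}$, with an independent uniform $\zeta$. Then $S'$ has no atoms, and almost surely $S_i<S_{\rm test}$ implies $S_i'<S'_{\rm test}$.

Under either rule, a test point is missed exactly when fewer than a prescribed number of its comparison scores are at least as large as its own. The replacement can therefore only increase $P_e$. From now on we assume that $S$ has no atoms.

*Step 2 (an integral of threshold events).* For $p(t)>0$, let $\pi_t(z)=P(v>t,S\ge z)$. Given $v>t$, the variable $\pi_t(S)$ is uniform on $(0,p(t))$. Define
$$f_{t,y}(Z)=\mathbf 1\{v>t\}\big(\mathbf 1\{\pi_t(S)\le y\}-\alpha\big).$$
Except for finitely many $y$, a point of slice $t$ with $\pi_t(S)=y$ is missed if and only if
$$\#\{i:v_i>t,\ \pi_t(S_i)\le y\}+1\le\alpha(N_t+1).$$
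Let $\nu$ be Lebesgue measure on $\{\theta=(t,y):t>0,\ 0<y<p(t)\}$, a set of area one. By (3),
$$P_e=\int\mathbf 1\Big\{\sum_{i=1}^mf_\theta(Z_i)\le\alpha-1\Big\}\,\nu(d\theta).\tag{9}$$

*Step 3 (rearrangement).* Let $V_1,\dots,V_m$ be independent uniform variables, and put
$$f^*_{t,y}(V)=(1-\alpha)\mathbf 1\{V\le y\}-\alpha\mathbf 1\{V>1-p(t)+y\}.$$
For each $\theta$, the function $f_\theta^*$ is nonincreasing, and $f_\theta^*(V)$ has the law of $f_\theta(Z)$. In (9), replace $f_\theta(Z_i)$ by $f^*_\theta(V_i)$, one index at a time.

Given the other variables, one replacement turns $I=\int\mathbf 1_{E_\theta}\,d\nu$ into $I^*=\int\mathbf 1_{E^*_\theta}\,d\nu$. Here $\mathbb P(E_\theta)=\mathbb P(E_\theta^*)$, and each $E_\theta^*$ is the event that $V_i$ lies in an upper interval. For real $x$, put $A=\{I>x\}$ and $A^*=\{V_i>1-\mathbb P(A)\}$. Then
$$\begin{aligned}\mathbb E(I-x)_+&=\int\mathbb P(E_\theta\cap A)\,d\nu-x\mathbb P(A)\\&\le\int\min\{\mathbb P(E_\theta),\mathbb P(A)\}\,d\nu-x\mathbb P(A)\\&=\mathbb E[(I^*-x)\mathbf 1_{A^*}]\le\mathbb E(I^*-x)_+.\end{aligned}$$
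The means agree, so each replacement increases the variable in convex order. After $m$ replacements we obtain
$$P_e^*=\int_0^\infty\!\!\int_0^{p(t)}\mathbf 1\{\Delta_{p(t)}(y)\le0\}\,dy\,dt.$$
Here $\Delta_p(y)=N_L+1-\alpha(N_L+N_R+1)$, with $N_L=\#\{i:V_i\le y\}$ and $N_R=\#\{i:V_i>1-p+y\}$.

*Step 4 (the law of $P_e^*$).* The $V_i$ cut $(0,1)$ into $n$ gaps. Consume the gaps at unit speed. At step $j$, take the leftmost remaining gap if $b_j^\circ=1$, and the rightmost if $b_j^\circ=0$. This is a fixed permutation of exchangeable spacings. The completion times are therefore distributed as $U_1,\dots,U_n$, and we denote them so.

By time $p$, a length $y_p=\int_0^pb^\circ(u)\,du$ has been consumed from the left, and $p-y_p$ from the right. Let $p\in(U_{j-1},U_j]$. Before step $j$, there are $a=\lfloor\alpha(j-1)\rfloor$ completed gaps on the left and $a'=j-1-a$ on the right. For $y\in(0,p)$, this gives the following bounds.

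| $b^\circ_j$ | Position | Counts | Consequence |
|---|---|---|---|
| $1$ | $y<y_p$ | $N_L\le a,\ N_R\ge a'$ | $\Delta_p\le a+1-\alpha j\le0$ |
| $1$ | $y>y_p$ | $N_L\ge a,\ N_R\le a'-1$ | $\Delta_p\ge a+1-\alpha(j-1)>0$ |
| $0$ | $y<y_p$ | $N_L\le a-1,\ N_R\ge a'$ | $\Delta_p\le a-\alpha(j-1)\le0$ |
| $0$ | $y>y_p$ | $N_L\ge a,\ N_R\le a'$ | $\Delta_p\ge a+1-\alpha j>0$ |

The signs in the last column use $a+b_j^\circ=\lfloor\alpha j\rfloor$. Hence
$$P_e^*=\int_0^\infty y_{p(t)}\,dt=\int_0^1w(u)b^\circ(u)\,du=W_{b^\circ}.$$
The lag of $b^\circ$ is $\alpha j-\lfloor\alpha j\rfloor\in[0,1)$. This proves (i).

*Step 5 (blocks).* Let $u(x)$ be the $P_X$-probability of the covariates that precede $x$. The order has no atoms, so $u(X)$ is uniform under $P$, and $v(X)=w(u(X))$ almost surely. Let the $U_j$ be the ordered values of $u(X_i)$, and condition on the separators $U_{j_r}$.

The points in block $r$ are then i.i.d. from $P(\cdot\mid u(X)\in I_r)$, where $I_r=(U_{j_r},U_{j_{r+1}})$, and different blocks are independent. The conditional $P$-miscoverages $\beta_r$ of the blocks are therefore independent ${\rm Beta}(k,j_{r+1}-j_r-k)$ variables.

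Since $w$ is nonincreasing, the contribution of block $r$ to $P_e$ is at most the integral of $w$ over the first fraction $\beta_r$ of $I_r$. It is at least the integral over the last such fraction. Given the separators, the fractions of the $I_r$ occupied by their first $k$ spacings have the same joint law as the $\beta_r$. The same holds for the last $k$ spacings. Summing over $r$, the upper bound has the law of $W_{b^+}$ and the lower bound has the law of $W_{b^-}$.

It remains to check the lag. For $j<j_1$, or when $r_*\le1$, there are no ones up to $j$ and $\alpha j<2k$. Otherwise let $r<r_*$ be the largest index with $j_r\le j$. The number of ones up to $j$ lies in $[(r-1)k,rk]$, while $rk\le\alpha j<(r+2)k$. The lag thus lies in $[0,3k]$. ∎

### Two lemmas

For a function $\phi$ on $(0,1)$, define the random variable
$$\Sigma(\phi)=\int_0^1e^{(\alpha-b(u))\phi(u)}\,du.$$
For constant $\phi$, the next lemma follows from a classical identity for Dirichlet averages (see Cifarelli and Regazzini, 1990). We need it for monotone $\phi$.

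**Lemma 10.** *Let $b$ have lag at most $d$, and let $\psi\ge0$ be nonincreasing on $(0,1)$. If $\int_0^1e^{\alpha\psi}<\infty$, then $\mathbb E\,\Sigma(\psi)^{-n}\le1$. If $\psi\le C$, then $\mathbb E\,\Sigma(-\psi)^{-n}\le e^{dC}$.*

*Proof.* We may assume that $\psi$ is continuous on $[0,1]$. Indeed, $\psi_\epsilon(u)=\epsilon^{-1}\int_u^{\min(u+\epsilon,1)}\psi$ is continuous and nonincreasing, satisfies $0\le\psi_\epsilon\le\psi$, and tends to $\psi$ almost everywhere. Dominated convergence and Fatou's lemma then give the general case.

Put $l_j=\alpha j-\sum_{i\le j}b_i\in[0,d]$. For $x_1\le\dots\le x_n$, summation by parts gives
$$\sum_{j=1}^n(\alpha-b_j)\psi(x_j)=\sum_{j<n}l_j\{\psi(x_j)-\psi(x_{j+1})\}+l_n\psi(x_n)\in[0,d\sup\psi].\tag{10}$$

Let $\phi=\pm\psi$ and $\mu_j=e^{(\alpha-b_j)\phi}$. For $0=u_0<u_1<\dots<u_m<u_n=1$, define
$$y_j=\int_{u_{j-1}}^{u_j}\mu_j,\qquad\Sigma=\sum_{j=1}^ny_j,\qquad\Psi(u)=(y_1,\dots,y_m)/\Sigma.$$
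The map $\Psi$ is $C^1$ and takes values in a simplex of volume $1/m!$.

It is also injective. If $\Psi(u')=\Psi(u)$, then $y(u')=\kappa y(u)$, and we may assume $\kappa\ge1$. For $\kappa=1$, induction on $j$ gives $u'=u$. For $\kappa>1$, it gives $u'_j>u_j$ for all $1\le j\le n$, which is impossible at $j=n$.

Substituting $y=\Sigma\cdot(y/\Sigma)$ and adding the first $m$ rows to the last shows that
$$\Sigma^n\det D\Psi=\det[\partial_1y,\dots,\partial_my,\ y].$$
Here $\partial_iy=\mu_i(u_i)e_i-\mu_{i+1}(u_i)e_{i+1}$. Expanding along the last column, all signs cancel, and we obtain
$$\Sigma^n\det D\Psi=\sum_{j=1}^n\int_{u_{j-1}}^{u_j}\Big(\prod_{i<j}\mu_i(u_i)\Big)\mu_j(x)\Big(\prod_{i=j}^m\mu_{i+1}(u_i)\Big)\,dx.$$
The integrand equals $\exp\sum_i(\alpha-b_i)\phi(x_i)$, where $(x_1,\dots,x_n)$ is $(u_1,\dots,u_m)$ with $x$ inserted in order. By (10), it is at least $1$ for $\phi=\psi$, and at least $e^{-dC}$ for $\phi=-\psi$. The intervals have total length one, so the same bounds hold for $\Sigma^n\det D\Psi$.

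Finally, $(U_1,\dots,U_m)$ has density $m!$, so the change of variables formula gives $\mathbb E\det D\Psi(U)\le1$. Both claims follow. ∎

For $\theta\in\mathbb R$, let $\phi_\theta$ be the unique solution of $e^{\alpha\phi}-e^{(\alpha-1)\phi}=\theta$, and put
$$H(\theta)=e^{\alpha\phi_\theta},\qquad h_\theta=\frac{\alpha e^{\phi_\theta}}{1-\alpha+\alpha e^{\phi_\theta}}.$$
Both $\phi_\theta$ and $h_\theta$ are continuous and strictly increasing, with $\phi_0=0$, $h_0=\alpha$ and $h_\theta\to1$ as $\theta\to\infty$. By definition,
$$e^{(\alpha-b)\phi_\theta}=H(\theta)-b\theta\qquad(b\in\{0,1\}).\tag{11}$$
In particular, $\theta<H(\theta)\le1+\theta$ for $\theta\ge0$. Write $\omega=\alpha(1-\alpha)$ and $c=\frac23(1-2\alpha)$.

**Lemma 11.** *(a) For $h\in[0,1]$, we have $G(h)\le H(\theta)-\theta h$, with equality at $h=h_\theta$.*

*(b) For $-\alpha<x<1-\alpha$, we have $\omega+cx>0$ and*
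$$1-G(\alpha+x)\ge\max\Big\{x^2,\ \frac{x^2}{2(\omega+cx)}\Big\}.$$

*Proof.* By (11) and the weighted AM–GM inequality,
$$H(\theta)-\theta h=\alpha\cdot\frac h\alpha e^{(\alpha-1)\phi_\theta}+(1-\alpha)\cdot\frac{1-h}{1-\alpha}e^{\alpha\phi_\theta}\ge G(h).$$
The two averaged terms are equal at $h=h_\theta$. This proves (a).

The bound $x^2$ in (b) is the inequality ${\rm TV}^2\le1-e^{-{\rm KL}}$ of Bretagnolle and Huber (1979), applied to two Bernoulli laws. For the other bound, differentiation gives
$$-G''(h)=\frac1\omega\Big(\frac h\alpha\Big)^{-(2-\alpha)}\Big(\frac{1-h}{1-\alpha}\Big)^{-(1+\alpha)}.$$
With $h=\alpha+x$, AM–GM gives
$$0<\Big(\frac h\alpha\Big)^{(2-\alpha)/3}\Big(\frac{1-h}{1-\alpha}\Big)^{(1+\alpha)/3}\le1+\frac{cx}\omega.$$
Hence $-G''(\alpha+x)\ge\omega^2/(\omega+cx)^3$, which is the second derivative of $x^2/\{2(\omega+cx)\}$. This function and $1-G(\alpha+x)$ both vanish at $x=0$, together with their first derivatives. ∎

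### Proof of Theorem 1

Let $b=b^\circ$ for the sliced rule and $b=b^+$ for the blocked rule.

*Step 1 (the optimizer).* Since $v>0$ $Q$-almost surely, $\mathbb E_Qh_{\lambda v}$ increases continuously from $\alpha$ to $1$ as $\lambda$ goes from $0$ to $\infty$. Choose $\lambda>0$ with
$$\mathbb E_Qh_{\lambda v}=\alpha+\gamma,$$
and put $A=\mathbb E_PH(\lambda v)\in(\lambda,1+\lambda]$. By Lemma 11(a), every $h$ that is feasible in (4) satisfies $\mathbb E_PG(h)\le A-\lambda(\alpha+\gamma)$, and $h_{\lambda v}$ attains equality. Thus
$$e^{-J(\gamma)}=\mathbb E_PG(h_{\lambda v})=A-\lambda(\alpha+\gamma).\tag{12}$$
This is less than one, because $h_{\lambda v}>\alpha$ on $\{v>0\}$.

*Step 2 (the tail bound).* Take $\psi(u)=\phi_{\lambda w(u)}$, which is nonnegative and nonincreasing, with $\int e^{\alpha\psi}=A$. By (11), $\Sigma(\psi)=A-\lambda W_b$. The function $x\mapsto(A-\lambda x)^{-n}$ is positive, increasing and convex on $[0,1]$. Proposition 2 and Lemma 10 give
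$$\mathbb E(A-\lambda P_e)^{-n}\le\mathbb E(A-\lambda W_b)^{-n}\le1.$$
Markov's inequality and (12) prove (5).

*Step 3 (explicit exponents).* Put $g=h_{\lambda v}-\alpha$. Then $0\le g<1-\alpha$, $\mathbb E_P[vg]=\gamma$, and
$$J\ge1-e^{-J}=\mathbb E_P[1-G(\alpha+g)].$$
Let $q'=q/(q-1)\ge2$. Lemma 11(b) and Hölder's inequality give
$$J\ge\mathbb E_Pg^2\ge\mathbb E_Pg^{q'}\ge(\gamma/\|v\|_{L^q(P)})^{q'},$$
which is (6). If $\alpha\le1/2$, then $c\ge0$, and Cauchy–Schwarz gives
$$\gamma^2\le\mathbb E_P\Big[\frac{g^2}{2(\omega+cg)}\Big]\,\mathbb E_P\big[2v^2(\omega+cg)\big]\le J\,\{2\omega K^2+2c\Lambda(\gamma)\}.$$
The last step uses $\mathbb E_P[v^2g]=\mathbb E_Q[vg]\le\Lambda(\gamma)$. This is (7).

*Step 4 (marginal coverage).* Let $N$ be the number of $U_1,\dots,U_m$ below $p$. Given $N$, the $N+1$ pieces into which they cut $(0,p)$ have equal mean length. Hence
$$\mathbb E\int_0^pb(u)\,du=p\,\mathbb E\,\frac{b_1+\dots+b_{N+1}}{N+1}\le\alpha p.$$
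Taking $p=p(t)$ and integrating over $t$ gives $\mathbb EP_e\le\mathbb EW_b\le\alpha$. ∎

### Proof of Corollary 4

Part (i) is Theorem 1 at level $\alpha-\gamma_m$. If $\gamma_m=\gamma_0$, use (6). Otherwise use (7), the bound $\Lambda(\gamma_m)\le\Lambda(\gamma_0)$, and the monotonicity of $a(1-a)$ on $[0,1/2]$.

For (ii), put $a=\alpha-\varepsilon_m-\gamma$ and $u_0=d/(\alpha n)$. We may assume $a\ge0$, which forces $u_0<1$. Let $M=w(u_0)$ and $w_M=\min(w,M)$. Since $R(u_0)=Mu_0+\int(w-M)_+$,
$$\varepsilon_m=\frac{Md}n+\alpha\Big(1-\int_0^1w_M\Big).$$

For $\lambda>0$, put $\psi=-\phi_{-\lambda w_M}$, which is nonnegative and nonincreasing. Because $\alpha\le1/2$,
$$\lambda M\ge e^{(1-\alpha)\psi}-e^{-\alpha\psi}\ge2\sinh(\psi/2)\ge\psi.$$
By (11), $\Sigma(-\psi)\le A+\lambda W_b$, where $A=\int_0^1H(-\lambda w_M)>0$. Take $b=b^\circ$ or $b=b^-$. The function $(A+\lambda x)^{-n}$ is convex and decreasing, so Proposition 2 and Lemma 10 give
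$$\mathbb E(A+\lambda P_e)^{-n}\le\mathbb E(A+\lambda W_b)^{-n}\le e^{d\lambda M}.$$

For $\theta\ge0$, we have $x=h_{-\theta}-\alpha\le0$. Lemma 11 therefore yields
$$H(-\theta)\le1-\alpha\theta-\theta x-\frac{x^2}{2\omega}\le1-\alpha\theta+\frac{\omega\theta^2}2.$$
By Markov's inequality and $1+t\le e^t$,
$$\mathbb P(P_e\le a)\le e^{d\lambda M}(A+\lambda a)^n\le\exp\{n(-\lambda\gamma+\omega\lambda^2K^2/2)\}.$$
The choice $\lambda=\gamma/(\omega K^2)$ proves (8). ∎

### Proof of Proposition 5

The PAC property follows from Proposition 2(ii). For the limit law, we first show that if $\alpha_n\le\alpha$, $\alpha_n\to\alpha$, and $b$ has lag at most $3k$ at level $\alpha_n$, then
$$\sqrt n\,(W_b-\alpha_n)\Rightarrow N(0,\varsigma^2).\tag{13}$$
Note that $k=o(\sqrt n)$, since $R(u)\ge\min(u,1)$.

*Step 1 (the bounded part).* Write the spacings as $E_i/\sum_jE_j$, with independent standard exponentials $E_i$. The process $\Xi_n(p)=\sqrt n\int_0^p(b(u)-\alpha_n)\,du$ is linear between the $U_j$. Uniformly in $j$,
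$$\Xi_n(U_j)=\frac{\sqrt n}{\sum_iE_i}\Big\{\sum_{i\le j}(b_i-\alpha_n)(E_i-1)+O(k)\Big\},$$
and $\sum_{i\le j}(b_i-\alpha_n)^2=j\alpha_n(1-\alpha_n)+O(k)$. The coefficients are bounded, so the Lindeberg condition holds. Also $\max_j|U_j-j/n|\to0$ in probability.

The invariance principle for triangular arrays now gives $\Xi_n\Rightarrow\sqrt\omega\,\mathbb B$ in $C[0,1]$, where $\mathbb B$ is Brownian motion. Hence, for fixed $M$ and $w_M=\min(w,M)$,
$$\sqrt n\int_0^1w_M(b-\alpha_n)=\int_0^M\Xi_n(p(t))\,dt\ \Rightarrow\ N\Big(0,\ \omega\int_0^1w_M^2\Big).$$

*Step 2 (the remainder).* The proofs of (5), (6) and (8) apply to $W_b$ for any nonnegative nonincreasing weight of integral one. Apply them to $\widetilde w=(w-M)_+$ after normalizing; if $\widetilde w=0$ there is nothing to prove. By concavity, $\alpha_nR(3k/(\alpha_nn))\le3R(k/n)$. Therefore, for $x>0$,
$$\mathbb P\Big(\Big|\int_0^1\widetilde w\,(b-\alpha_n)\Big|>\frac x{\sqrt n}+3R(k/n)\Big)\le2\exp\Big(-\frac{x^2}{\int\widetilde w^2}\Big).$$
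Since $\sqrt nR(k/n)\to0$, and $\int\widetilde w^2\to0$ as $M\to\infty$, (13) follows.

*Step 3 (the selected level).* Consider levels $\alpha_n=\alpha-(x+o(1))\varsigma/\sqrt n$ with $x\ge0$. By (13), $\mathbb P(W_{b^+}>\alpha)\to1-\Phi(x)$. Such levels eventually qualify if $x>z_{1-\delta}$, and cannot qualify along any subsequence if $x<z_{1-\delta}$. Thus $\sqrt n(\alpha-\alpha')/\varsigma\to z_{1-\delta}$.

Finally, $P_e$ lies stochastically between $W_{b^-}$ and $W_{b^+}$, and both satisfy (13). ∎

## Appendix B. Proofs for Section 4

For a function $h$ with values in $(0,1)$, let $P_h$ have covariate law $P_X$ and conditional score density
$$\frac{1-h(x)}{1-\alpha}\ \text{ on }(0,1-\alpha],\qquad\frac{h(x)}\alpha\ \text{ on }(1-\alpha,1).$$
The choice $h\equiv\alpha$ gives the law $P_0$ of Theorem 8. Write $P_e^h(D)$ and $P_e^0(D)$ for the corresponding miscoverages under $Q_X$. Direct integration gives
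$$P_e^h(D)-P_e^0(D)=\mathbb E_Q\big[(h(X)-\alpha)\,\kappa(\widehat\tau)\mid D\big],\tag{14}$$
where $\kappa(\tau)=\big(\min\{\tau/(1-\alpha),(1-\tau)/\alpha\}\big)_+$. The function $\kappa$ is bounded and continuous, with $\kappa(1-\alpha)=1$.

### Proof of Theorem 6

Take $\lambda$ from (12), and put $h=\min(h_{\lambda'v},1-\eta)$. Choose $\lambda'>\lambda$ close to $\lambda$, and then $\eta>0$ small. By dominated convergence,
$$\mathbb E_Qh>\alpha+\gamma,\qquad\Gamma:=\mathbb E_PG(h)\ge e^{-J(\gamma)-\epsilon}.$$
Moreover, $h$ is bounded away from $0$ and $1$.

Let $P'$ have covariate density $G(h)/\Gamma$ with respect to $P_X$, and an independent uniform score. Then
$${\rm KL}(P'\|P_h)=\mathbb E_{P'}\big[\log\{G(h)/\Gamma\}+{\rm kl}(\alpha,h)\big]=-\log\Gamma.$$
When $D$ is drawn from $P'$, consistency and (14) give $P_e^0(D)\to\alpha$ and $P_e^h(D)\to\mathbb E_Qh$ in probability. The event $E_m=\{P_e^h(D)>\alpha+\gamma\}$ therefore has $\mathbb P_{P'}(E_m)\to1$. The data-processing inequality gives
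$$-m\log\Gamma\ge\mathbb P_{P'}(E_m)\log\frac1{\mathbb P_{P_h}(E_m)}-\log2.$$
Dividing by $m$ proves the theorem for the law $P_h$. ∎

### Proof of Theorem 8

Fix $z'>z$ and $M>0$. Put
$$g=\frac{\min(v,M)}{\mathbb E_Q\min(v,M)},\qquad h=\alpha+\frac{z'\varsigma g}{\sqrt m}.$$
For large $m$, $h$ takes values in $(0,1)$. Under $P_0$, equation (14) gives $\sqrt m(P_e^h-P_e^0)\to z'\varsigma$ in probability. Hence
$$\mathbb P_{P_0}(P_e^0\ge\alpha-z\varsigma/\sqrt m)\le\mathbb P_{P_0}(P_e^h>\alpha)+o(1).$$
By the PAC property, the event on the right has probability at most $\delta$ under $P_h$.

The likelihood ratio of one observation is
$$\frac{dP_h}{dP_0}=1+\frac{(h-\alpha)(\mathbf 1\{S>1-\alpha\}-\alpha)}{\omega}.$$
Since $g$ is bounded, the log-likelihood ratio of the sample converges under $P_0$ to $N(-\mu^2/2,\mu^2)$, where $\mu^2=z'^2K^2\,\mathbb E_Pg^2$. The Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15) give
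$$\limsup_m\mathbb P_{P_0}(P_e^h>\alpha)\le\Phi(\mu-z_{1-\delta}).$$
As $M\to\infty$, we have $\mathbb E_Pg^2\to K^{-2}$, so $\mu\to z'$. Let $z'\downarrow z$. ∎

### Proof of Proposition 9

Choose $0\le h\le1$ with $\mathbb E_Qh=2\alpha$ and $\mathbb E_Q[vh]=\Lambda(2\alpha)$. The indicator of the upper $2\alpha$-tail of $v$ will do, with a fractional value on a boundary atom. Put
$$\lambda=\frac{2\gamma}{\Lambda(2\alpha)}\le\frac1B,\qquad h_\pm=\frac h2(1\pm\lambda v).$$
Under $P_\pm$, let $S$ given $X$ be uniform on $(1,2)$ with probability $h_\pm(X)$, and uniform on $(0,1)$ otherwise.

We have $\mathbb E_Qh_\pm=\alpha\pm\gamma$. Thus $\widehat\tau\le1$ implies $P_e\ge\alpha+\gamma$ under $P_+$, and $\widehat\tau>1$ implies $P_e\le\alpha-\gamma$ under $P_-$.

Since $1-h_\pm=(1-h)+h_\mp$, Cauchy–Schwarz bounds the conditional Hellinger affinity from below:
$$\sqrt{h_+h_-}+\sqrt{(1-h_+)(1-h_-)}\ge1-h+h\sqrt{1-\lambda^2v^2}\ge1-\lambda^2hv^2.$$
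Integrating over $P_X$, the affinity of $P_+$ and $P_-$ is at least $1-\lambda^2\Lambda(2\alpha)=1-4\gamma^2/\Lambda(2\alpha)\ge0$.

Affinities multiply over independent observations. The two error probabilities of any test sum to at least half the squared affinity (Tsybakov, 2009, Section 2.4). Applying this to the test $\mathbf 1\{\widehat\tau\le1\}$ proves the claim. ∎
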